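\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{protocol}{Protocol}

\newcommand{\eps}{\epsilon}
\newcommand{\Bits}{\{0,1\}}
\newcommand{\sC}{\mathcal C}
\newcommand{\sH}{\mathcal H}
\newcommand{\sK}{\mathcal K}
\newcommand{\sS}{\mathcal S}
\newcommand{\sD}{\mathcal D}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\Best}{\mathsf{Best}}
\newcommand{\Small}{\mathsf{Small}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\E}{\mathbf E}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

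\title{A Sum-Check Protocol for Agnostic Learning:\\ Verifying Adaptive Learners from Random Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when a party that sees only random examples can delegate the membership queries of an agnostic learner to an untrusted prover. The known general reduction requires non-adaptive queries of a special form. We prove the following unconditional results.
\begin{itemize}
\item For \emph{every} class closed under restrictions, a polynomial-time proper agnostic learner over the uniform distribution, making arbitrary adaptive membership queries, yields a doubly-efficient PAC-verification protocol whose verifier uses $O(1/\eps)$ random examples. More generally, any proper protocol for such a class whose verifier makes queries can be converted into one whose verifier uses $O(1/\eps)$ examples. The bound is optimal, and the result extends to improper learners whose hypothesis class is itself learnable.
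\item For arbitrary classes and hypotheses, one quantum message from the prover lets a verifier with $O(Q)$ classical examples delegate any adaptive $Q$-query algorithm whose individual queries are distributed like the examples.
\item The second result fails for classical protocols. For an explicit problem solved by $O(n)$ adaptive, individually uniform queries, either the verifier needs $2^{\Omega(n)}$ examples or the honest prover needs $2^{\Omega(n)}$ queries.
\end{itemize}
The main tool is a sum-check protocol in which learned predictors play the role of polynomials and the bits of one labeled example are the verifier's challenges.
\end{abstract}

\section{Introduction}

If a class can be learned efficiently, can the outcome also be verified efficiently, by someone who has almost no data? Goldwasser, Rothblum, Shafer and Yehudayoff \cite{GRSY21} introduced \emph{PAC-verification} to study questions of this kind. A prover has membership queries to an arbitrary Boolean function $f$ on $\Bits^n$. A verifier receives only random examples $(x,f(x))$, and wants a hypothesis whose error is within $\eps$ of the best in a class $\sC$. No prover should be able to make it accept a worse hypothesis. The protocol is \emph{doubly efficient} if the verifier and the honest prover are both efficient. The difficulty lies in certifying a negative statement: that the prover has not concealed a better member of $\sC$.

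Gur, Jahanara, Khodabandeh, Rajgopal, Salamatian and Shinkar \cite{GJK24} constructed protocols for heavy Fourier characters, juntas and $\mathsf{AC}^0[p]$. All three use a \emph{query-to-sample reduction}. The verifier generates the queries of some algorithm, hides one of its examples among them, and asks the prover for all the labels. For this to work, the queries must be non-adaptive, each must be distributed like an example, and it must be possible to generate them around a prescribed point. The number of examples is proportional to the number of queries. These conditions have to be checked anew for each algorithm. The first open direction in \cite{GJK24} asks how general such a reduction can be, and whether it can handle adaptive queries.

We give a reduction that places no condition on the queries, and whose sample complexity does not depend on their number. It relies on a closure property shared by the standard concept classes. We then determine what happens if we drop that property and keep only the condition on the distribution of each query.

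\subsection{Our Results}

\subsubsection{A Query-to-Sample Reduction for Hereditary Classes}

Call a class \emph{hereditary} if fixing a variable in one of its members gives another member, up to negation. Examples are parities, juntas, halfspaces, polynomials of bounded degree, and decision trees, DNFs, branching programs or circuits of bounded size. A learner or protocol is \emph{proper} if its output belongs to the class.

\begin{theorem}[Main theorem (see Theorem~\ref{thm:main} for a formal statement)]\label{thm:intro-main}
Let $\sC$ be a hereditary class of polynomial-size circuits. Any proper PAC-verification protocol for $\sC$ over the uniform distribution, in which the verifier makes membership queries, can be converted into one in which the verifier makes no queries and uses $O(1/\eps)$ random examples. The running times are within a $\poly(n/\eps)$ factor of those of the original protocol at accuracy $\Omega(\eps/n)$.
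\end{theorem}

The original protocol is used as a black box. It may have many rounds, and its queries may depend on earlier answers and on the prover's messages. If its verifier is much faster than its prover, this gap survives. A learner is a protocol with a silent prover, and simulating both parties of a protocol gives a learner. We therefore obtain a characterisation.

\begin{corollary}[Learning is equivalent to verification]
For a hereditary class of polynomial-size circuits, the following are equivalent over the uniform distribution.
\begin{enumerate}
\item It is properly agnostically learnable with membership queries in time $\poly(n/\eps)$.
\item It is properly PAC-verifiable from $O(1/\eps)$ random examples, with both parties running in time $\poly(n/\eps)$.
\end{enumerate}
\end{corollary}

Already the class of the two constant functions requires $\Omega(1/\eps)$ examples (Section~\ref{sec:apps}). Properness can be relaxed: it suffices that the hypotheses lie in a hereditary class that has some agnostic learner, proper or not.

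\subsubsection{Classes Approximated by Linear Combinations}

Many improper learners approximate the target class by linear combinations of simpler functions. Our protocol applies to such classes without using more examples.

\begin{theorem}[See Theorem~\ref{thm:hull} for a formal statement]\label{thm:intro-hull}
Let $\sC$ be hereditary and properly agnostically learnable with membership queries in polynomial time. The class of all Boolean functions that are $\eps$-close in $L_1$ to a linear combination of members of $\sC$ of total weight $W$ is PAC-verifiable to error $\opt+2\eps$, from $O(1/\eps)$ examples, with both parties running in time $\poly(n,W,1/\eps)$.
\end{theorem}

Taking $\sC$ to be the parities covers decision trees and $k$-juntas in time polynomial in $n$, $1/\eps$ and the tree size or $2^k$, and DNFs within Mansour's time bound. The same protocol finds the $t$ heaviest Fourier characters from $O(1/\eps)$ examples. For comparison, \cite{GJK24} use $2^k\poly(k/\eps)$ examples for juntas (with a proper output) and $\poly(t/\eps)$ examples for Fourier characters.

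\subsubsection{Adaptive Queries Without Heredity}

We next keep just one hypothesis of the reduction of \cite{GJK24}, namely that each query has the distribution of an example. Whether this suffices turns out to depend on whether the prover is quantum.

\begin{theorem}[See Theorem~\ref{thm:quantum} for a formal statement]\label{thm:intro-quantum}
Any randomised algorithm making $Q$ adaptive queries, each distributed like an example, can be delegated with polynomial overhead by a verifier that has $O(Q)$ random examples. The protocol has three messages. The first consists of qubits, which the verifier measures one at a time, and the other two are classical. The honest prover makes quantum queries to $f$.
\end{theorem}

This applies to learners for any class, with any hypotheses, over any distribution. With $O(Q^2)$ examples it applies to quantum algorithms as well, and in particular to every learner that uses $Q$ uniform quantum examples.

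\begin{theorem}[See Theorem~\ref{thm:lower} for a formal statement]\label{thm:intro-lower}
There is a promise problem, decided by $O(n)$ adaptive and individually uniform classical queries, for which every classical interactive proof needs $2^{\Omega(n)}$ verifier examples or $2^{\Omega(n)}$ honest-prover queries.
\end{theorem}

So there are statements about classical data that a classical prover can check for itself in polynomial time, but that only a quantum prover can prove efficiently to a verifier holding examples.

\subsection{Technical Overview}

\subsubsection{Proof Outline of Theorem~\ref{thm:intro-main}}

Say that a bounded function $p$ \emph{summarises} $f$ if every $c\in\sC$ has nearly the same correlation with $p$ as with $f$. By boosting, an agnostic learner can find a summary that has a small circuit. A verifier holding a correct summary needs no more data, since it can run the learner on $p$ and answer the queries itself. The task is thus to verify a summary.

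The prover sends summaries $p_0,p_1$ of the restrictions of $f$ to $x_1=0$ and $x_1=1$. Since $\sC$ is hereditary, placing them side by side gives a second summary of $f$. The verifier checks that the two summaries agree, meaning that their difference is uncorrelated with $\sC$. This is a statement about explicit circuits, so the original protocol can check it without any access to $f$. If $p$ is wrong and the check passes, then $p_0$ and $p_1$ are almost as wrong on average. The verifier picks one at random and continues.

After $n$ steps the current summary is a claim about $f$ at one uniformly random point. The verifier cannot query that point. Instead, it draws an example in advance and uses its bits as the random choices, revealing them one at a time. The slack in the checks adds up over the $n$ steps, and can be reduced by computation alone. An initial error of $\eps$ is therefore caught with probability $\Omega(\eps)$ per example.

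Properness is needed for completeness. An arbitrary improper learner might find structure in the difference of two honest summaries that the prover could not find in $f$.

\subsubsection{Proof Outline of Theorems~\ref{thm:intro-quantum} and~\ref{thm:intro-lower}}

A classical prover recognises a query that was computed from its own earlier answers. It knows that such a query is unlikely to be an example, so it can lie there. The lower bound makes this precise for the problem of following a permutation around a short cycle.

A quantum prover can send the history state of the algorithm, a superposition over all its random strings and time steps. The verifier checks one step. If that step is a query, it measures the query point and asks the prover for the label. Sometimes it asks about an example instead. The step tests force the state to describe a run in which each query $x$ is answered by applying a fixed measurement $P_x$ to the prover's memory. The examples certify that, for most $x$, this measurement almost surely returns $f(x)$ on the initial memory. Such a measurement barely disturbs the memory. The prover thus retains almost no record of earlier queries, and adaptivity gives it no advantage.

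\subsection{Related Work}

For learners that use only random examples, \cite{GRSY21} obtain $O(1/\eps)$ labeled examples by letting the prover label the training set. For membership-query learners, the protocols of \cite{GRSY21,CK21,GJK24} exploit the query pattern of the algorithm at hand. Hiding known instances among non-adaptive queries also appears in the study of worst-case to average-case reductions \cite{BT06}. Goldberg and Rothblum \cite{GR22} give query-to-sample reductions for proofs of proximity, where the prover may read the whole input. Chen, Kalai and Xi \cite{CKX26} verify oracle computations with a verifier that can query the oracle, and \cite{MS23,NK26} treat statistical query algorithms. Bun, Desai and Ferreira Pinto Jr.\ \cite{BDF26} relate the sample complexity of PAC-verification to identity testing against a class of distinguishers. Verifying a summary is a task of that kind, but their general reductions do not address prover efficiency.

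Our protocol is modeled on sum-check \cite{LFKN92}. Summaries are the approximators of \cite{TTV09}, also known as multiaccurate predictors \cite{HKRR18}. Their construction by boosting, including the use of $\sgn p$ as an extra test, is standard \cite{TTV09,KK09,Fel10}. Gheorghiu's DNF learner \cite{Ghe27} also adds up losses in correlation across restrictions, in a setting with no prover. What is new here is the use of summaries as sum-check messages, with an example as the challenge.

Theorem~\ref{thm:intro-quantum} builds on Kitaev's history state \cite{KSV02} and its verification by single-qubit measurements \cite{FHM18}. Caro et al.\ \cite{CHI24} verify particular Fourier-based quantum learners over a classical channel, and \cite{CEH24} study resource-limited verifiers with access to quantum data. The proof of Theorem~\ref{thm:intro-lower} uses lazy sampling, as in lower bounds for bounded-degree graphs \cite{GR02}.

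\subsection{Future Directions}
\begin{itemize}
\item Theorem~\ref{thm:main} does not cover learners whose hypotheses are not known to be learnable, such as the $\mathsf{AC}^0[p]$ learner used in \cite{GJK24}. Is this restriction necessary? Can the accuracy $\eps/n$ be replaced by $\poly(\eps)$?
\item Our classical protocol uses at least $n$ rounds. Whether they are needed is a concrete case of the round-complexity question in \cite{GJK24}.
\item Can cryptography replace the quantum message in Theorem~\ref{thm:intro-quantum} by classical communication with a quantum prover?
\end{itemize}

\section{Preliminaries}

In this section and the next, Boolean functions take values in $\{-1,1\}$ and $x\in\Bits^n$ is uniform. Write $\ip{g,h}=\E[g(x)h(x)]$, so that $\dist(f,h)=\Pr[f(x)\ne h(x)]=(1-\ip{f,h})/2$ for Boolean $f,h$. Put $\opt(f,\sC)=\min_{c\in\sC}\dist(f,c)$ and $\sgn 0=1$. Let $\sS_s$ be the set of Boolean functions computed by circuits with $s$-bit descriptions, so $|\sS_s|\le 2^s$. We take $s\ge n$ and $\eps,\delta\le1/2$ throughout.

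\subsection{Interactive Proofs for Agnostic Learning}

\begin{definition}[PAC-verification \cite{GRSY21,GJK24}]
A PAC-verification protocol for $\sC$ consists of a verifier and an honest prover, both given $n,\eps,\delta$. The prover has membership queries to $f$. The verifier has either membership queries or random examples, and outputs a hypothesis $h$ or $\bot$. For every Boolean $f$ we require the following.
\begin{itemize}
\item \textbf{Completeness:} With the honest prover, $h\neq\bot$ and $\dist(f,h)\le\opt(f,\sC)+\eps$ with probability at least $1-\delta$.
\item \textbf{Soundness:} With any prover, even an unbounded one that knows $f$, the probability that $h\ne\bot$ and $\dist(f,h)>\opt(f,\sC)+\eps$ is at most $\delta$.
\end{itemize}
An \emph{agnostic learner} is an algorithm with membership queries that meets the completeness requirement without a prover.
\end{definition}

\subsection{Hereditary Classes}

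Restrictions are regarded as functions on all of $\Bits^n$ that ignore the fixed variables. For $\rho\in\Bits^i$ let $g_\rho(x)=g(\rho,x_{i+1},\dots,x_n)$, and let $\varnothing$ be the empty string. A function has \emph{level $i$} if it ignores $x_1,\dots,x_i$. For functions $u_0,u_1$ of level $i$, define the function $[u_0,u_1]_i$ of level $i-1$ by $[u_0,u_1]_i(x)=u_{x_i}(x)$.

\begin{definition}
A class $\sK$ is \emph{hereditary} if for all $c\in\sK$, $i\in[n]$ and $b\in\Bits$, either $c|_{x_i=b}$ or its negation belongs to $\sK$.
\end{definition}

For a class $\sK$, and a Boolean function $h$ that will be clear from context, define the seminorms
\[
\|u\|_{\sK}=\max_{c\in\sK}|\ip{u,c}|,\qquad \|u\|_{\sK,\rho}=\max\bigl\{\|u\|_\sK,\ |\ip{u,h_\rho}|\bigr\}.
\]

\begin{lemma}[Splitting]\label{lem:split}
If $\sK$ is hereditary, $\rho\in\Bits^{i-1}$ and $u_0,u_1$ have level $i$, then
\[
\|[u_0,u_1]_i\|_{\sK,\rho}\le\tfrac12\|u_0\|_{\sK,\rho0}+\tfrac12\|u_1\|_{\sK,\rho1}.
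\]
\end{lemma}
\begin{proof}
For every $c$ we have $\ip{[u_0,u_1]_i,c}=\frac12\sum_b\ip{u_b,c|_{x_i=b}}$. If $c\in\sK$ then $c|_{x_i=b}\in\pm\sK$, and if $c=h_\rho$ then $c|_{x_i=b}=h_{\rho b}$.
\end{proof}

\subsection{Rounding}

We will run learners on real-valued functions by rounding them with a short seed.

\begin{lemma}[Rounding]\label{lem:round}
Let $\tau,\beta>0$, let $k$ be the least even integer that is at least $s+\log_2(2/\beta)$, and suppose $2^n\ge4k/\tau^2$. Let $d:\Bits^n\to[-1,1]\cap2^{-\ell}\mathbb Z$. There is a random Boolean function $F$ such that $\|F-d\|_{\sS_s}\le\tau$ with probability at least $1-\beta$, and $F(x)$ is computable from $x$, $d(x)$ and a random seed in time $\poly(n,k,\ell)$.
\end{lemma}
\begin{proof}
Choose a $k$-wise independent function $u:\Bits^n\to\{1,\dots,2^{\ell+1}\}$, and set $F(x)=1$ iff $u(x)\le2^\ell(1+d(x))$. Then $\E F(x)=d(x)$. Fix $c\in\sS_s$, and put $N=2^n$ and $Z=\sum_x(F(x)-d(x))c(x)$. Under full independence, Hoeffding's inequality gives $\Pr[|Z|>a]\le2e^{-a^2/(2N)}$, and integration gives
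\[
\E Z^k\le2(2N)^{k/2}(k/2)!\le2(kN)^{k/2}.
\]
This moment is the same under $k$-wise independence. Hence $\Pr[|Z|>\tau N]\le2(k/(\tau^2N))^{k/2}\le2^{1-k}$. A union bound over $\sS_s$ completes the proof.
\end{proof}

\section{PAC-Verification for Hereditary Classes}\label{sec:main}

Throughout this section, $\sC\subseteq\sH\subseteq\sS_s$, the classes $\sC$ and $\sH$ are hereditary, and we are given the following.
\begin{enumerate}
\item[(a)] A PAC-verification protocol $\Pi$ for $\sC$ with outputs in $\sH\cup\{\bot\}$. Its verifier makes arbitrary membership queries and runs in time $t(\eps,\delta)$. Its honest prover runs in time $T(\eps,\delta)\ge t(\eps,\delta)$.
\item[(b)] An agnostic learner $L$ for $\sH$, with hypotheses in $\sS_s$, that runs in time $O(T(\eps,\delta))$.
\end{enumerate}
In the proper case $\sH=\sC$, item (b) follows from (a) by simulating both parties.

\begin{theorem}[Formal version of Theorem~\ref{thm:intro-main}]\label{thm:main}
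The class $\sC$ is PAC-verifiable with hypotheses in $\sH$ and with parameters
\[
\left[\begin{array}{rl}
\textsf{input access type:}&\textsf{random examples}\\
\textsf{sample complexity:}&O(\log(1/\delta)/\eps)\\
\textsf{verifier's running time:}&t(\eps',\delta')\cdot\poly(s,1/\eps,\log(1/\delta))\\
\textsf{prover's running time:}&T(\eps',\delta')\cdot\poly(s,1/\eps,\log(1/\delta))
\end{array}\right],
\]
where $\eps'=\Omega(\eps/n)$ and $\delta'=\delta/\poly(n,1/\eps,\log(1/\delta))$.
\end{theorem}

For $W\ge1$ and $\alpha\geq0$, let $\sC_{W,\alpha}$ consist of the Boolean functions $c$ such that $\E|c-\sum_ja_jc_j|\le\alpha$ for some $c_j\in\sC$ and reals $a_j$ with $\sum_j|a_j|\le W$.

\begin{theorem}[Formal version of Theorem~\ref{thm:intro-hull}]\label{thm:hull}
The class $\sC_{W,\alpha}$ is PAC-verifiable to error $\opt(f,\sC_{W,\alpha})+\alpha+\eps$, with circuits as hypotheses, from $O(\log(1/\delta)/\eps)$ random examples. The running times are those of Theorem~\ref{thm:main} with $\eps/W$ in place of $\eps$.
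\end{theorem}

Both theorems follow from one protocol with two accuracy parameters $\eta,\gamma\in(0,1)$. Only $\eta$ affects the number of examples. Let $\kappa$ be the largest power of two that is at most $\gamma/(4n)$, and set
\[
\tau=\frac\kappa{32},\qquad m=\Bigl\lceil\frac2\eta\ln\frac2\delta\Bigr\rceil,\qquad\beta=\frac{\delta\kappa^2}{1000\,nm}.
\]
We assume $2^n\ge4k/\tau^2$, as in Lemma~\ref{lem:round}. The other case is easy and is treated in Section~\ref{sec:apps}.

A \emph{level-$i$ predictor} is a circuit on the inputs $x_{i+1},\dots,x_n$ whose output is interpreted as a number in $[-1,1]\cap(\kappa/4)\mathbb Z$. Honest predictors will have size $\poly(s/\kappa)$. The verifier rejects malformed or oversized messages.

\subsection{Checking Explicit Functions}

Let $d$ be a function with values in $[-1,1]\cap(\kappa/8)\mathbb Z$, given by a circuit known to both parties. The next two subroutines do not access $f$.

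\paragraph{$\Best(d)$.} The verifier chooses a rounding $F$ of $d$ by Lemma~\ref{lem:round} and sends its seed. The parties run $\Pi$ on the target $F$ with parameters $(\tau/2,\beta)$, each answering its own queries. The output is that of $\Pi$.

\medskip
With the honest prover, the output is $\bot$ with probability at most $\beta$. With any prover, except with probability $2\beta$, the output is either $\bot$ or a function $v\in\sH$ satisfying
\begin{equation}\label{eq:best}
\ip{d,v}\ \ge\ \ip{F,v}-\tau\ \ge\ \max_{c\in\sC}\ip{F,c}-2\tau\ \ge\ \max_{c\in\sC}\ip{d,c}-3\tau.
\end{equation}

\paragraph{$\Small(d,\rho)$.} The parties run $\Best(d)$ and $\Best(-d)$, obtaining $v^+$ and $v^-$. The verifier rejects if either is $\bot$. By evaluating circuits at random points, it estimates $\ip{d,v^+}$, $\ip{d,v^-}$ and $\ip{d,h_\rho}$ to within $\tau$, with total failure probability $\beta$. It accepts iff all three estimates are at most $\kappa+\tau$ in absolute value.

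\begin{lemma}\label{lem:small}
If $\|d\|_{\sH,\rho}\le\kappa$, then $\Small(d,\rho)$ accepts the honest prover except with probability $3\beta$. If $\|d\|_{\sC,\rho}>2\kappa$, then it accepts any prover with probability at most $5\beta\le1/2$.
\end{lemma}
\begin{proof}
In the first case all three correlations are at most $\kappa$ in absolute value, because $v^\pm\in\sH$. Rejection then requires an output $\bot$ or an inaccurate estimate.

In the second case, either $|\ip{d,h_\rho}|>2\kappa$, or one of $d$ and $-d$ has correlation above $2\kappa$ with a member of $\sC$. Suppose that the guarantee of $\Best$ holds in both calls, neither outputs $\bot$, and the estimates are accurate. By \eqref{eq:best}, some estimate exceeds $2\kappa-4\tau>\kappa+\tau$ in absolute value, and the verifier rejects.
\end{proof}

\subsection{The Honest Prover}

\begin{lemma}[Computing summaries]\label{lem:boost}
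Given membership queries to $f$, a string $\rho\in\Bits^i$ and a Boolean circuit $h$, one can compute a level-$i$ predictor $p$ of size $\poly(s,|h|,1/\kappa)$ such that, except with probability $102\beta/\kappa^2$,
\[
\|f_\rho-p\|_{\sH,\rho}\le\kappa\qquad\text{and}\qquad|\ip{f_\rho-p,\sgn p}|\le\kappa.
\]
The running time is $T(\tau/2,\beta)\cdot\poly(s,|h|,1/\kappa,\log(1/\beta))$.
\end{lemma}
\begin{proof}
Start with $p=0$ and repeat the following at most $16/\kappa^2+1$ times, writing $r=(f_\rho-p)/2$.
\begin{enumerate}
\item Run $L$ with parameters $(\tau/2,\beta)$ on roundings of $r$ and $-r$, obtaining $g^+$ and $g^-$.
\item Form a list of level-$i$ Boolean functions consisting of $h_\rho$, $\sgn p$, and the restrictions $g^\pm_\sigma$ for $O(\log(1/\beta)/\kappa)$ random strings $\sigma\in\Bits^i$.
\item Estimate the correlation of $r$ with each listed function to within $\kappa/16$. If all estimates are below $3\kappa/16$ in absolute value, stop. Otherwise let $v$ be a listed function, or its negation, with estimate at least $3\kappa/16$. Replace $p$ by $p+(\kappa/4)v$, truncated to $[-1,1]$.
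\end{enumerate}
Each iteration has two roundings, two runs of $L$, one choice of strings and one batch of estimates. We allow each of these to fail with probability $\beta$, for a total of at most $6\beta\cdot17/\kappa^2$. Assume that none fails.

At an update, $\ip{r,v}\ge\kappa/8$, so $\ip{f_\rho-p,v}\ge\kappa/4$. Truncation does not increase $|f_\rho-p|$ at any point. Thus $\E(f_\rho-p)^2$ decreases by at least $2(\kappa/4)^2-(\kappa/4)^2=\kappa^2/16$. It starts at $1$, so the procedure stops within the allotted iterations.

When it stops, every listed $v$ has $|\ip{r,v}|<\kappa/4$. This gives the required bounds for $h_\rho$ and $\sgn p$. Suppose that $\|f_\rho-p\|_\sH>\kappa$. As in \eqref{eq:best}, some $g\in\{g^+,g^-\}$ has $|\ip{r,g}|>\kappa/2-3\tau>0.4\kappa$. Since $r$ has level $i$, we have $\ip{r,g}=\E_\sigma\ip{r,g_\sigma}$. Each term is at most $1$ in absolute value, so at least a $0.15\kappa$ fraction of the strings $\sigma$ satisfy $|\ip{r,g_\sigma}|\ge\kappa/4$. Step 2 samples such a string unless it fails, which is a contradiction.

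Each update adds one listed function and one addition to the circuit, and $\sgn p$ reuses the gates of $p$. This gives the size bound.
\end{proof}

\subsection{The Sum-Check Protocol}

\begin{protocol}[Verifying a summary]\label{prot:sum}
The common input is a level-$0$ predictor $p$ and a Boolean circuit $h$ of size $\poly(s/\kappa)$. Repeat the following $m$ times in sequence, and accept if no repetition rejects.
\begin{enumerate}
\item The verifier draws a fresh example $(x,f(x))$ and keeps it secret. Set $\rho=\varnothing$ and $q=p$.
\item For $i=1,\dots,n$:
\begin{enumerate}
\item The prover sends level-$i$ predictors $q_0,q_1$.
\item The parties run $\Small(d,\rho)$ for $d=(q-[q_0,q_1]_i)/2$. The verifier rejects if it rejects.
\item The verifier reveals $x_i$. Set $\rho\leftarrow\rho x_i$ and $q\leftarrow q_{x_i}$.
\end{enumerate}
\item Now $q$ is a constant. The verifier rejects unless $q=f(x)$.
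\end{enumerate}
\end{protocol}

Call $(p,h)$ \emph{valid} if there is a function $g:\Bits^n\to[-1,1]$ with
\begin{equation}\label{eq:valid}
\Pr[g(x)\ne f(x)]\le\eta\qquad\text{and}\qquad\|g-p\|_{\sC,\varnothing}\le\gamma.
\end{equation}

\begin{proposition}\label{prop:sum}
If $\|f-p\|_{\sH,\varnothing}\le\kappa$, a prover making at most $2nm$ calls to Lemma~\ref{lem:boost} is accepted except with probability $\delta/4$. If $(p,h)$ is not valid, every prover is accepted with probability at most $\delta/2$.
\end{proposition}

\begin{proof}
\textbf{Completeness.} For $i<n$, the prover obtains $q_b$ from Lemma~\ref{lem:boost} applied to $\rho b$. For $i=n$, it sends the constants $f(\rho b)$. If these calls succeed, then $\|f_\rho-q\|_{\sH,\rho}\le\kappa$ throughout, and the last check passes. Moreover,
\[
2d=(q-f_\rho)+[f_{\rho0}-q_0,\ f_{\rho1}-q_1]_i,
\]
so $\|d\|_{\sH,\rho}\le\kappa$ by Lemma~\ref{lem:split}. By Lemma~\ref{lem:small}, the total rejection probability is at most $2nm\cdot102\beta/\kappa^2+3nm\beta\le\delta/4$.

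\medskip\noindent\textbf{Soundness.} For $\rho\in\Bits^j$ and a level-$j$ predictor $q$, let $\Phi(\rho,q)$ be the minimum of $\Pr[g\ne f_\rho]$ over all level-$j$ functions $g$ with values in $[-1,1]$ such that
\[
\|g-q\|_{\sC,\rho}\le4\kappa(n-j).
\]
The choice $g=q$ is feasible, so $\Phi(\rho,q)\in[0,1]$ is well defined. We claim that, conditioned on any transcript that brings a repetition to the state $(\rho,q)$, this repetition rejects with probability at least $\Phi(\rho,q)/2$. We use downward induction on $j$.

Let $j=n$. If $q\ne f(\rho)$ the verifier rejects, and otherwise $\Phi(\rho,q)=0$.

Let $j<n$ and $i=j+1$, and condition on the message $q_0,q_1$. If $\|d\|_{\sC,\rho}>2\kappa$, the verifier rejects with probability at least $1/2$ by Lemma~\ref{lem:small}, which suffices. Otherwise, let $g_b$ attain $\Phi(\rho b,q_b)$ and put $g=[g_0,g_1]_i$. By Lemma~\ref{lem:split},
\[
\|g-q\|_{\sC,\rho}\le\|[g_0-q_0,\ g_1-q_1]_i\|_{\sC,\rho}+2\|d\|_{\sC,\rho}\le4\kappa(n-i)+4\kappa=4\kappa(n-j).
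\]
Thus $g$ is feasible for $(\rho,q)$, and
\[
\Phi(\rho,q)\le\Pr[g\ne f_\rho]=\tfrac12\Phi(\rho0,q_0)+\tfrac12\Phi(\rho1,q_1).
\]
The subroutine $\Small$ does not look at the example. So if it accepts, $x_i$ is still uniform given the transcript, and the next state is equally likely to be $(\rho0,q_0)$ or $(\rho1,q_1)$. The claim follows from the induction hypothesis.

If $(p,h)$ is not valid then $\Phi(\varnothing,p)>\eta$, because $4\kappa n\le\gamma$. The probability of passing all repetitions is then at most $(1-\eta/2)^m\le\delta/2$.
\end{proof}

\subsection{Proofs of the Theorems and Applications}\label{sec:apps}

If $g$ satisfies \eqref{eq:valid}, then $|\ip{f-g,v}|\le2\eta$ for every Boolean $v$. Hence a valid pair satisfies
\begin{equation}\label{eq:close}
|\ip{f-p,v}|\le2\eta+\gamma\qquad\text{for all }v\in\sC\cup\{h\}.
\end{equation}
In both proofs below, the prover begins by sending a level-$0$ predictor $p$. The honest prover obtains it from Lemma~\ref{lem:boost}, with $\rho=\varnothing$ and a constant in place of $h$.

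\begin{proof}[Proof of Theorem~\ref{thm:main}]
Set $\eta=\gamma=\eps/4$. After $p$ is sent, the parties compute $h=\Best(p)$ and run Protocol~\ref{prot:sum} on $(p,h)$. The verifier outputs $h$ if neither step rejects.

Except with probability $\delta/2+2\beta$, any output $h\ne\bot$ satisfies \eqref{eq:best} and \eqref{eq:close}. Then for every $c\in\sC$,
\[
\ip{f,h}\ \ge\ \ip{p,h}-(2\eta+\gamma)\ \ge\ \ip{p,c}-3\tau-(2\eta+\gamma)\ \ge\ \ip{f,c}-3\tau-4\eta-2\gamma\ \ge\ \ip{f,c}-2\eps.
\]
So $\dist(f,h)\le\opt(f,\sC)+\eps$, which proves soundness.

For the honest prover, $\|f-p\|_\sH\le\kappa$ and $h\in\sH$ together give $\|f-p\|_{\sH,\varnothing}\le\kappa$. The probability of $\bot$ is therefore at most $102\beta/\kappa^2+\beta+\delta/4$. Adding the probability of a bad output gives less than $\delta$, which proves completeness.

The verifier uses $m=O(\log(1/\delta)/\eps)$ examples. There are $O(nm)$ runs of $\Pi$ and $O(nm/\kappa^2)$ runs of $L$, all with parameters $(\eps',\delta')=(\tau/2,\beta)$. Only the prover runs $L$. Each simulated query costs $\poly(s,1/\eps,\log(1/\delta))$ time.
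\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hull}]
Set $\eta=\eps/4$ and $\gamma=\eps/(W+1)$. After $p$ is sent, the parties run Protocol~\ref{prot:sum} with $h=\sgn p$, and the verifier outputs $h$ if it accepts. The two guarantees of Lemma~\ref{lem:boost} give $\|f-p\|_{\sH,\varnothing}\le\kappa$ for the honest prover. The error probabilities and running times are bounded as before.

It remains to show that $h$ is good when $(p,h)$ is valid. Let $g$ satisfy \eqref{eq:valid}, let $c\in\sC_{W,\alpha}$, and let $u=\sum_ja_jc_j$ be its approximation. Since $|g-p|\le2$,
\[
\ip{f-p,c}=\ip{f-g,c}+\ip{g-p,u}+\ip{g-p,c-u}\le2\eta+W\gamma+2\alpha.
\]
Also $\ip{p,h}=\E|p|\ge\ip{p,c}$. Together with \eqref{eq:close}, this gives
\[
\ip{f,h}\ge\ip{f,c}-4\eta-(W+1)\gamma-2\alpha=\ip{f,c}-2(\eps+\alpha).\qedhere
\]
\end{proof}

\paragraph{Small domains.} If $2^n<4k/\tau^2$, the prover can afford to send a Boolean truth table as $p$, and the honest prover sends $f$. In place of Protocol~\ref{prot:sum}, the verifier compares $p$ with its $m$ examples. A table with $\dist(p,f)>\eta$ passes with probability at most $\delta/2$, and any other table is valid with $g=p$. The call $\Best(p)$ needs no rounding, so both proofs go through.

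\begin{corollary}
Each of the following has a protocol that uses $O(\log(1/\delta)/\eps)$ random examples. The times are for both parties, at constant $\delta$.
\begin{enumerate}
\item PAC-verifying decision trees of size $M$, or $k$-juntas with $M=2^k$, in time $\poly(n,M,1/\eps)$.
\item PAC-verifying $M$-term DNFs in time $\poly(n)\cdot(M/\eps)^{O(\log\log(M/\eps)\log(1/\eps))}$.
\item Finding $t$ Fourier characters such that no other coefficient exceeds any of theirs by more than $\eps$ in absolute value, in time $\poly(n,t,1/\eps)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\sC=\sH$ be the parities and their negations. The Goldreich--Levin algorithm \cite{GL89,KM93} estimates all Fourier coefficients of a bounded function to within $\eps$ in time $\poly(n/\eps)$, listing the nonzero estimates. In particular, it is a proper agnostic learner for $\sC$.

A decision tree of size $M$ lies in $\sC_{M,0}$ \cite{KM93}. An $M$-term DNF lies in $\sC_{W,\eps}$ for $W=(M/\eps)^{O(\log\log(M/\eps)\log(1/\eps))}$ \cite{Man95}. The first two items follow from Theorem~\ref{thm:hull}, after halving $\eps$.

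For the third, run Protocol~\ref{prot:sum} with $\eta=\gamma=\eps/12$ and $h=1$. By \eqref{eq:close}, every coefficient of $p$ is within $\eps/4$ of that of $f$. The verifier estimates the coefficients of $p$ to within $\eps/4$ and outputs the $t$ characters whose estimates are largest in absolute value.
\end{proof}

\paragraph{Optimality.} Let $\sC=\sH$ consist of the two constants, and let $\eps\le1/4$ be a power of two with $2^n\ge1/\eps$. Take $f^+$ and $f^-$ with means $4\eps$ and $-4\eps$ that differ on a $4\eps$ fraction of the inputs. The only correct outputs for them are $+1$ and $-1$, respectively. When the target is $f^+$, a prover that behaves honestly for $f^-$ makes a verifier with $q$ examples output $-1$ with probability at least $1-\delta-4\eps q$. So $q\ge(1-2\delta)/(4\eps)$, and the dependence on $\eps$ in Theorem~\ref{thm:main} is optimal.

\section{Delegating Adaptive Queries to a Quantum Prover}

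From now on $f$ takes values in $\Bits$. In this section examples are drawn from an arbitrary distribution $\sD$, which the parties need not know. An algorithm $A$ is a circuit of size $S$ that makes $Q\ge1$ queries. It is either a classical randomised circuit, or a quantum circuit of Hadamard, NOT and Toffoli gates and oracle gates $O_f\ket{x,b}=\ket{x,b\oplus f(x)}$.

Let $\mu_j$ be the distribution of the $j$-th query of $A^f$. In the quantum case, this is the distribution obtained by measuring that query alone. We say that $A$ has \emph{load $\Lambda$ on $f$} if $\sum_j\mu_j(x)\le\Lambda\,\sD(x)$ for all $x$. If every query is distributed like an example, then $A$ has load $Q$.

\begin{theorem}[Formal version of Theorem~\ref{thm:intro-quantum}]\label{thm:quantum}
Let $\Lambda\ge1$. Put $\Lambda^*=\Lambda$ if $A$ is classical, and $\Lambda^*=Q\Lambda$ if it is quantum. There is a three-message protocol in which the verifier uses $O(\Lambda^*\log(1/\delta))$ random examples and outputs $\bot$ or a list of strings. Only the first message is quantum, and the verifier measures each of its qubits in the $X$ or $Z$ basis. Both parties run in time $\poly(S,\Lambda,\log(1/\delta))$.
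\begin{itemize}
\item \textbf{Completeness:} The honest prover, which uses the gate $O_f$, causes the output $\bot$ with probability at most $\delta$.
\item \textbf{Soundness:} Suppose $A$ has load $\Lambda$ on $f$, and let $G$ be a set with $\Pr[A^f\in G]\ge0.9$. For every quantum prover, except with probability $\delta$, the output is $\bot$ or a list with a strict majority of entries in $G$.
\end{itemize}
\end{theorem}

If $A$ is an agnostic learner run at accuracy $\eps/2$, the verifier picks $O(\log(1/\delta))$ random entries of the list and keeps the one that does best on $O(\log(1/\delta)/\eps^2)$ fresh examples. This gives PAC-verification. A uniform quantum example is prepared by one uniform query, so a learner that uses $Q$ of them has load $Q$.

We need two known facts. The second holds for verifiers of any complexity.

\begin{fact}[Quantum union bound \cite{Gao15}]\label{fact:gao}
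For a unit vector $\phi$ and orthogonal projectors $P_1,\dots,P_Q$, we have $\|P_Q\cdots P_1\phi\|^2\ge1-4\sum_j\|(I-P_j)\phi\|^2$.
\end{fact}

\begin{fact}[Parallel repetition \cite{KW00}]\label{fact:kw}
If no prover makes a given three-message quantum verifier accept with probability above $\omega$, then no prover makes $R$ independent parallel copies all accept with probability above $\omega^R$.
\end{fact}

\subsection{The Protocol}

A \emph{product reflection} is a gate $I-2\ket v\bra v$, where $\ket v$ is a tensor product of at most three states from $\{\ket1,\ket-\}$. Its eigenvalue can be determined by single-qubit $X$ and $Z$ measurements. The gates NOT, CNOT and Toffoli are product reflections. For $B_1=I-2\ket{11}\bra{11}$ and $B_2=I-2\ket{{-}{-}}\bra{{-}{-}}$, direct multiplication gives $B_1B_2B_1=\mathrm{SWAP}\cdot(H\otimes H)$; see also \cite{MN25}. With one spare qubit, product reflections therefore implement Hadamard gates as well.

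We can thus write $A$ as $U_M\cdots U_1\ket{\mathbf0}$ followed by a standard-basis measurement, where $M=\poly(S)$ and each $U_t$ is a product reflection or an oracle gate. A classical algorithm first creates its coins with Hadamard gates and then computes reversibly. It writes each oracle answer on a fresh qubit, and never alters its coins or the answers. Pad the circuit so that $K=M+1$ is a power of two. With the unary clock $\hat t=1^t0^{M-t}$, the \emph{history state} is
\[
\frac1{\sqrt K}\sum_{t=0}^M\ket{\hat t}\otimes U_t\cdots U_1\ket{\mathbf 0}.
\]
It can be prepared in polynomial time, since a controlled oracle gate can be built from two ordinary ones. Set $c=10^{-6}$, $B=4/c$ and $\Gamma=1+B\Lambda^*+BK^2$.

\begin{protocol}[One copy]\label{prot:q}
The prover sends a history state. The verifier secretly picks one of the following actions, with probability equal to its weight divided by $\Gamma$. It then sends at most one point, and the prover replies with a bit. The honest reply is the value of $f$ at that point.
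\begin{itemize}
\item \textbf{Test $0$} (weight $BK$). Measure all qubits in the $Z$ basis. Fail if the clock is not of the form $\hat t$, or if it is $\hat0$ and the data is not $\mathbf0$.
\item \textbf{Test $t$}, for $t\in[M]$ (weight $BK$ each). Measure clock qubit $t$ in the $X$ basis, obtaining $(-1)^e$, and the other clock qubits in the $Z$ basis. If these do not read $1^{t-1}$ and $0^{M-t}$, pass. Otherwise compute a bit $e'$ as follows, and fail iff $e\ne e'$.
\begin{itemize}
\item If $U_t$ is a product reflection, measure its eigenvalue $(-1)^{e'}$.
\item If $U_t$ is an oracle gate, measure its query register in the $Z$ basis to get $x$, and its answer qubit in the $X$ basis to get $(-1)^b$. Send $x$, receive $a$, and set $e'=ab$.
\end{itemize}
\item \textbf{Label test} (weight $B\Lambda^*$). Measure the clock in the $Z$ basis. If it is $\hat0$, draw an example $(x,f(x))$, send $x$, and fail iff the reply differs from $f(x)$.
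\item \textbf{Output} (weight $1$). Measure all qubits in the $Z$ basis. If the clock is $\hat M$, record the contents of the output register.
\end{itemize}
\end{protocol}

The full protocol runs $R=\lceil4K\Gamma\ln(1/\delta)\rceil$ copies in parallel. The verifier outputs $\bot$ if a test fails, or if it would need more than $2RB\Lambda^*/(K\Gamma)$ examples. Otherwise it outputs the list of recorded strings.

\subsection{Analysis}

Fix $f$ and $G$ as in the soundness condition, and fix a prover for one copy. Let $E_t$ be the failure probability of Test $t$, let $E=\sum_{t=0}^ME_t$, and let $\lambda$ be the failure probability of the label test. Let $y_+$ and $y_-$ be the probabilities that the output action records a string in $G$ and outside $G$, respectively.

\begin{lemma}\label{lem:copy}
We always have $y_-\le2/K+16KE$. If $E\le c/K^2$ and $\lambda\le c/(K\Lambda^*)$, then $y_+\ge0.88/K$ and $y_-\le0.12/K$.
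\end{lemma}
\begin{proof}
By enlarging the prover's memory, we may assume that the joint state $\Psi$ of the message and the memory is pure, and that the reply to $x$ is given by a projective measurement $\{P^0_x,P^1_x\}$ on the memory. This measurement does not depend on the verifier's secret action. Let $\widetilde U_t=U_t$ for a product reflection, and for an oracle gate let
\[
\widetilde U_t=\sum_{x,a}\ket x\bra x\otimes X^a\otimes P_x^a.
\]
Each $\widetilde U_t$ is a Hermitian unitary, and $(-1)^{e'}$ is its measured eigenvalue.

\medskip\noindent\emph{The state describes a run against the prover's measurements.}
Let $\psi_t=(\bra{\hat t}\otimes I)\Psi$. Test $t$ measures $X\otimes\widetilde U_t$ on the component $\ket0\psi_{t-1}+\ket1\psi_t$, so
\[
E_t=\tfrac12\|\psi_t-\widetilde U_t\psi_{t-1}\|^2\qquad(1\le t\le M).
\]
Write the projection of $\psi_0$ onto data $\mathbf0$ as $\sqrt\alpha\,\ket{\mathbf0}\otimes\phi$, where $\phi$ is a unit vector. The remainder of $\psi_0$ has squared norm at most $E_0$. Put $\xi_t=\widetilde U_t\cdots\widetilde U_1(\ket{\mathbf0}\otimes\phi)$. The triangle inequality and Cauchy--Schwarz give
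\begin{equation}\label{eq:hist}
\|\psi_t-\sqrt\alpha\,\xi_t\|\le\sum_{j=0}^M\sqrt{2E_j}\le\sqrt{2KE}=:\Delta\qquad(0\le t\le M).
\end{equation}
So every $\|\psi_t\|$ is within $\Delta$ of $\sqrt\alpha$. Some $t$ has $\|\psi_t\|^2\le1/K$, and hence
\[
y_-\le\|\psi_M\|^2\le(K^{-1/2}+2\Delta)^2\le2/K+16KE.
\]

Now assume the bounds on $E$ and $\lambda$. Then $\sqrt K\Delta\le0.0015$, and $1-c\le\sum_t\|\psi_t\|^2\le1$ by Test $0$. The vector $(\|\psi_t\|)_t\in\mathbb R^K$ is within distance $\sqrt K\Delta$ of $(\sqrt\alpha,\dots,\sqrt\alpha)$, so $|\sqrt{K\alpha}-1|\le0.002$.

\medskip\noindent\emph{The measurements behave like $f$.}
Let $\nu_x=\|P_x^{1-f(x)}\phi\|^2$ and $\nu=\E_{x\sim\sD}\,\nu_x$. We have $\lambda=\E_{x\sim\sD}\|P_x^{1-f(x)}\psi_0\|^2\ge\alpha\nu$, so $\nu\le2c/\Lambda^*$. We claim that measuring $\xi_M$ gives an output in $G$ with probability at least $0.89$.

Suppose $A$ is classical. Since its coins and answers are retained, measuring $\xi_M$ amounts to choosing the coins and running $A$, with each query $x$ answered by measuring $\{P_x^0,P_x^1\}$ on a memory that starts in $\phi$. For fixed coins, let $x_1,\dots,x_Q$ be the queries of the run on the true function $f$. By Fact~\ref{fact:gao}, all answers are correct with probability
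\[
\bigl\|P_{x_Q}^{f(x_Q)}\cdots P_{x_1}^{f(x_1)}\phi\bigr\|^2\ge1-4\sum_j\nu_{x_j}.
\]
By the load condition, the average over the coins is at least $1-4\Lambda\nu\ge1-8c$. The claim follows.

Suppose $A$ is quantum, and let $\chi_t=U_t\cdots U_1\ket{\mathbf0}$. If $U_t$ is the $j$-th oracle gate, then
\[
\|(\widetilde U_t-U_t)(\chi_{t-1}\otimes\phi)\|^2\le4\sum_x\mu_j(x)\nu_x.
\]
Telescoping as in \cite{BBBV97} and applying Cauchy--Schwarz gives $\|\xi_M-\chi_M\otimes\phi\|\le2\sqrt{Q\Lambda\nu}\le0.003$. The claim follows again.

Finally, \eqref{eq:hist} with $t=M$ gives
\[
\sqrt{Ky_+}\ge0.998\sqrt{0.89}-0.0015\ge\sqrt{0.88},\qquad\sqrt{Ky_-}\le1.002\sqrt{0.11}+0.0015\le\sqrt{0.12}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:quantum}]
\textbf{Completeness.} The honest prover passes every test. Each copy independently uses an example with probability $B\Lambda^*/(K\Gamma)$. The expected number of examples is $\Theta(\Lambda^*\log(1/\delta))$ and is at least $3\ln(1/\delta)$. By the Chernoff bound, twice this number is exceeded with probability at most $\delta$.

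\medskip\noindent\textbf{Soundness.} Ignore the cap on examples, which can only turn outputs into $\bot$. Give a copy the score $Y=0$ if a test fails, $Y=2$ if it records a string outside $G$, $Y=1/2$ if it records a string in $G$, and $Y=1$ otherwise. For any prover for one copy,
\[
\Gamma\,(\E Y-1)=y_--y_+/2-B\Lambda^*\lambda-BKE.
\]
We bound the right side using Lemma~\ref{lem:copy}. If $E>c/K^2$, it is at most $(2-(B-16)c)/K\le-1/K$. If $E\le c/K^2$ and $\lambda>c/(K\Lambda^*)$, it is at most $(2+16c-Bc)/K\le-1/K$. In the remaining case it is at most $(0.12-0.44)/K$. Thus $\E Y\le1-0.3/(K\Gamma)$.

Apply Fact~\ref{fact:kw} to the auxiliary verifier that runs one copy and accepts with probability $Y/2$. For every prover in the full protocol, we obtain
\[
\E\prod_{i=1}^RY_i\le\Bigl(1-\frac{0.3}{K\Gamma}\Bigr)^R\le\delta.
\]
If no test fails and the list lacks a strict majority in $G$, then the product is at least $1$. By Markov's inequality, this has probability at most $\delta$.
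\end{proof}

\section{A Lower Bound for Classical Provers}

Let $k\ge4$ be a power of two, $N=2^k$ and $n=k+\log_2k$. Encode a permutation $\pi$ of $\Bits^k$ as the $n$-variate function whose value at $(v,j)$ is the $j$-th bit of $\pi(v)$. Examples are uniform. In a \emph{yes} instance, every cycle of $\pi$ has length $4$. In a \emph{no} instance, $\pi$ is a single cycle.

To decide this problem, pick a uniform $v$ and test whether $\pi^4(v)=v$, reading the bits of each value in random order. This takes $4k$ queries, and each is uniform on every instance. Theorem~\ref{thm:quantum} therefore gives a polynomial-time protocol with $O(n)$ examples.

\begin{theorem}[Formal version of Theorem~\ref{thm:intro-lower}]\label{thm:lower}
Consider a classical interactive proof for this problem, with any number of rounds, completeness $2/3$ and soundness error $1/3$. If the verifier uses $q$ random examples and the honest prover makes $T$ queries, then $q+T=\Omega(\sqrt N)$.
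\end{theorem}
\begin{proof}
Put $m=q+T$, and assume $m\le N/8$. We may give the verifier a whole edge $(u,\pi(u))$ for each example, and answer each query of the prover with a whole value $\pi(v)$. We compare two experiments.

In the first, $\pi$ is a uniformly random yes instance and the prover is honest. When it asks about a vertex for which no answer is stored, we store the entire $4$-cycle through that vertex.

In the second, $\pi$ is a uniformly random no instance. The cheating prover simulates the honest one, for at most $T$ queries. When asked about a vertex $v$ with no stored answer, it stores the cycle
\[
\pi^{-1}(v)\to v\to\pi(v)\to\pi^2(v)\to\pi^{-1}(v),
\]
whose last edge is false. It answers from the stored cycles, and aborts if two of them overlap.

In both experiments, $\pi$ is a uniformly random labeling of the $N$ positions of a fixed directed graph. We expose this labeling lazily. Each example starts at a uniform position. A queried label that has not been exposed lies at a uniform unexposed position. Call the positions chosen in these two ways \emph{anchors}. There are at most $m$ anchors, and at most $4m\le N/2$ positions are exposed. So the probability that some anchor lands within undirected distance $4$ of an earlier one is at most $\sum_{j<m}9j/(N/2)\le9m^2/N$. Call this event a collision.

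Until a collision occurs, the positions exposed around an anchor are at offsets between $-1$ and $3$ from it, and these windows are disjoint for different anchors. Both experiments then follow the same rules.
\begin{itemize}
\item The endpoints of each of the verifier's edges receive uniformly random unused labels.
\item A new cycle $a\to v\to b\to z\to a$ through a queried vertex $v$ is completed as follows. If $v$ is the tail of one of the verifier's edges, then $b$ is its head. If $v$ is the head of such an edge, then $a$ is its tail. All other vertices of the cycle receive uniformly random unused labels.
\end{itemize}
Each experiment is thus within statistical distance $9m^2/N$ of the process defined by these rules. The acceptance probabilities in the two experiments differ by at least $1/3$, so $18m^2/N\ge1/3$.
\end{proof}

\end{document}
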